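\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\SD}{\mathscr{D}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dv}{div}

\title{Minimax Theory for CycleGAN: The Exact Rate of Recovering the True Translator from Unpaired Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk bounds for CycleGAN certify that the learned maps match two distributions and invert each other. Infinitely many pairs of maps do both, so these bounds do not say how much data is needed to find the translation that actually links the domains. We answer this question in a nonparametric model. The domains are images of a common latent law under unknown $\alpha$-smooth diffeomorphisms. The latent density is an arbitrary positive $\beta$-smooth density plus a small random perturbation of the same smoothness. No pairs, labels or optimal transport structure are assumed. For every dimension $d\ge2$, every non-integer $\beta>0$, every $\alpha>\beta+1$ and all sample sizes, we determine the minimax error of the translator up to constant factors. The rate has four regimes. It can be faster than regression on noisy paired data, and faster than Wasserstein estimation of a $\beta$-smooth density. It is attained by an exactly cycle-consistent adversarial estimator with local band-pass discriminators.
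\end{abstract}

\section{Introduction}
Generative adversarial networks \cite{gan} learn a distribution by training a generator against a discriminator. \textbf{CycleGAN} \cite{zhu} couples two of them to translate between domains for which no matched examples exist. Given $n$ samples from $\mu$ on $X$ and $m$ independent samples from $\nu$ on $Y$, it fits $G:X\to Y$ and $F:Y\to X$ by minimizing the empirical version of
\begin{equation}\label{eq:loss}
L(F,G)=\lambda\bigl(\E_\mu\|x-F(G(x))\|_1+\E_\nu\|y-G(F(y))\|_1\bigr)
+d_{\SD_X}(\mu,F_\#\nu)+d_{\SD_Y}(\nu,G_\#\mu),
\end{equation}
where $d_\SD(\mu,\mu')=\sup_{D\in\SD}\int D\,d(\mu-\mu')$.

Sun, Shen and Feng \cite{ssf} split the excess risk of this procedure into approximation and estimation errors. They obtain the rate $N^{-\alpha/(2d+3)}$ for $n=m=N$ when the optimal transport maps have smoothness $\alpha\in(1,2)$; see also \cite{cd}. However, composing a zero-loss pair with a measure-preserving bijection gives another zero-loss pair \cite{mat}. A small excess risk therefore does not mean that an input is sent to its true counterpart. This leaves the main statistical question open: \emph{if the domains are linked by a smooth map $G^*$, how accurately can $G^*$ be recovered from unpaired samples?}

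Work on this question has mostly concerned identifiability. Galanti, Wolf and Benaim \cite{gwb} model the domains as two renderings of one latent variable. They hypothesize that the true translator is singled out by its low complexity, and related risk bounds appear in \cite{gbw}. Identifiability has been proved for linear maps \cite{gh}, for isometries under generic densities \cite{syr}, with auxiliary labels \cite{sf}, and with a paired anchor and structural assumptions \cite{anchor}. Minimax rates are known when the target is the optimal transport map \cite{hr,manole}, and when any valid transport map is acceptable \cite{bala}. We know of no matching upper and lower bounds for a general smooth translator observed through a single pair of distributions.

We prove such bounds. Some assumption on the data is needed, because the uniform density has many smooth symmetries. In the spirit of smoothed analysis \cite{st}, we add a small random perturbation to an arbitrary $\beta$-smooth latent density. An adversary then chooses the two $\alpha$-smooth renderings with full knowledge of that density. For $\alpha>\beta+1$ and $n=m=N$, the minimax error is of exact order $N^{-\kappa}$, where
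\begin{equation}\label{eq:kappa}
\kappa=\min\Biggl\{\frac{2}{2+\frac d\alpha+\frac{4\beta+d-2}{\alpha-\beta}},\ \kappa'\Biggr\},
\qquad
\kappa'=\begin{cases}
\dfrac{\alpha}{2\alpha+d}\cdot\dfrac{d+2}{d+2\beta},&\beta<1,\\[3mm]
\Bigl(2+\frac d\alpha+\frac{2\beta-2}{\alpha-\beta}\Bigr)^{-1},&\beta>1.
\end{cases}
\end{equation}
Theorem \ref{thm:main} gives the rate for all $n$ and $m$. The mechanism is that a wrong translator can use its Jacobian to imitate the coarse features of the density, but it is too smooth to imitate the fine ones. The rate is set by how much the two samples jointly reveal about those fine features.

Several ingredients have precedents. Anderes and Chatterjee \cite{ac} recover a deformation from the roughness of a densely observed isotropic Gaussian field. Singular densities are known to speed up location estimation \cite{ih}. Fitting a parametric warp in each window is classical in image registration \cite{lk}. Our criterion is an unbiased kernel discrepancy as in \cite{mmd}. The quantity $h^{4\beta+d}$ below, and the use of random signs in lower bounds, come from nonparametric testing and quadratic functional estimation \cite{ingster,br}.

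Section \ref{sec:form} defines the model, the rate and the estimator. Section \ref{sec:err} contains the analysis:
\begin{itemize}
\item Sections \ref{sec:app} and \ref{sec:est} bound the approximation and estimation errors of the adversarial criterion.
\item Section \ref{sec:sep} shows that this criterion controls the distance to the true translator.
\item Section \ref{sec:rate} gives the lower bound and combines these results into the minimax rate.
\end{itemize}
The remaining proofs are in Appendix \ref{sec:proof}.

\section{Preliminaries}\label{sec:form}

\paragraph{Notation}
Let $X=Y=\Omega=[0,1]^d$ with $d\ge2$. For $s>0$, let $k$ be the largest integer strictly below $s$. We write $[u]_s$ for the $(s-k)$-H\"older seminorm of $\nabla^ku$, and $\|u\|_{C^s}=\max_{j\le k}\|\nabla^ju\|_\infty+[u]_s$. A dyadic number is one of $1,\frac12,\frac14,\dots$. The pull-back of a density $u$ by a map $R$ is
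\[
u^R=(u\circ R)\,|\det\nabla R|,\qquad\text{so that}\quad (u^R)^{R'}=u^{R\circ R'}.
\]
Fix a non-integer $\beta>0$, a number $\alpha>\beta+1$ and a radius $B>1$. Put
\[
\gamma=\alpha-\beta>1,\qquad a=2+d/\alpha,\qquad N=\min\{n,m\},\qquad M=\max\{n,m\}.
\]
Constants $c,C>0$ may depend on $d,\alpha,\beta,B$, on the fixed functions $\psi,K$ below, and on moment orders. They never depend on $n$, $m$ or the unknowns of the model.

\paragraph{Data model}
Let $f_0$ be any probability density on $\Omega$ with $\|f_0\|_{C^\beta}\le B$ and $f_0\ge1/B$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\|\psi\|_\infty\le(1-2^{-\beta})/(2B)$. Its amplitude can be arbitrarily small. For a dyadic cube $Q=z_Q+h[0,1]^d\subset\Omega$, set $\psi_Q(z)=h^\beta\psi((z-z_Q)/h)$. The latent law $\pi$ has density
\begin{equation}\label{eq:f}
f=f_0+\sum_Q\xi_Q\psi_Q,
\end{equation}
where the $\xi_Q$ are independent uniform signs. The sum over cubes of side $h$ has $k$-th derivatives of size $O(h^{\beta-k})$. Hence $f$ is a probability density with $f\ge1/(2B)$ and $\|f\|_{C^\beta}\le C$. The same holds if any terms of the series are omitted.

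Let $\CT$ be the set of bijections $T:\Omega\to\Omega$ with $\|T-\id\|_{C^\alpha}\le B$ and $\|T^{-1}-\id\|_{C^\alpha}\le B$. For unknown $S,T\in\CT$, the domains and the true translators are
\[
\mu=S_\#\pi,\qquad\nu=T_\#\pi,\qquad G^*=T\circ S^{-1},\qquad F^*=S\circ T^{-1}.
\]
The set $\CT^*$ of possible maps $G^*$ is compact in the uniform norm, bounded in $C^\alpha$, and uniformly bi-Lipschitz. The density of $\nu$ is $g=f^{T^{-1}}$, and that of $\mu$ is $g^{G^*}$. Both are bounded in $C^\beta$ because $\alpha-1>\beta$.

We observe independent samples $x_1,\dots,x_n\sim\mu$ and $y_1,\dots,y_m\sim\nu$. For $1\le p<\infty$, the minimax translation error is
\begin{equation}\label{eq:risk}
\mathfrak R_p(n,m)=\inf_{\hat F,\hat G}\ \sup_{f_0}\ \E_\xi\sup_{S,T\in\CT}\ 
\E\Bigl[\|\hat G-G^*\|_{L^p(\Omega)}+\|\hat F-F^*\|_{L^p(\Omega)}\Bigr].
\end{equation}
The infimum is over all estimators, and the inner expectation is over the samples.

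\paragraph{The rate}
Define
\begin{align*}
\eps_1&=(NM)^{-1/(a+(4\beta+d-2)/\gamma)},&
\eps_2&=\bigl(NM^{(2-2\beta)/(2\beta+d)}\bigr)^{-1/a},\\
\eps_3&=N^{-1/(2\beta+d/\alpha)},&
\eps_4&=N^{-1/(a+(2\beta-2)/\gamma)},
\end{align*}
and
\begin{equation}\label{eq:rate}
\eps=\eps_{n,m}=\begin{cases}\max\{\eps_1,\eps_2,\eps_3\},&\beta<1,\\ \max\{\eps_1,\eps_4\},&\beta>1.\end{cases}
\end{equation}
To interpret this, put $\ell=\eps^{1/\alpha}$ and
\[
I(h)=\ell^d\,(\eps/h)^2\,\min\{Nh^{2\beta},\,NMh^{4\beta+d}\}.
\]
The proofs will show that $I(h)$ measures the information carried by features of size $h$ about a displacement of size $\eps$ on a region of size $\ell$.

\begin{lemma}\label{lem:rate}
We have $\max\{I(h):\eps\le h\le\eps^{1/\gamma}\}=1$. If $\beta>1$, the maximum is at the right endpoint. Except in the case $\beta<1$ and $\eps=\eps_3$, the sum of $I(h)^{1/2}$ over all dyadic $h\le\eps^{1/\gamma}$ is at most $C$.
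\end{lemma}

Let $h_1$ and $H$ be the maximizer in Lemma \ref{lem:rate} and $\eps^{1/\gamma}$, each rounded up to a dyadic number. Let $\CH$ be the set of dyadic numbers in $[h_1,H]$. Then $\eps\le h_1\le H$, and $\CH=\{H\}$ if $\beta>1$. Both $\eps/H$ and $H/\ell$ are of the order of a positive power of $\eps$.

\paragraph{Generators and discriminators}
For the estimator and its analysis we assume $n\le m$, exchanging the domains otherwise. We also assume that $\eps$ is below a small constant, since otherwise the identity maps achieve the rate.

A \emph{window} is an open ball $U$ of radius $\ell$, centered in $\ell\mathbb Z^d$, whose concentric dilate $3U$ lies in $\Omega$. Every point of $\Omega$ is within $C\ell$ of the center of a window. Given $U$, we abbreviate $\|u\|=\sup_{2U}|u|$. An \emph{$A$-chart} is a map $R:2U\to\Omega$ with
\[
\|R\|_{C^\alpha(2U)}\le A,\qquad |R(x)-R(x')|\ge|x-x'|/A.
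\]
The forward generators $\CG_U$ are the polynomial $A_0$-charts of degree less than $\alpha$, where $A_0$ is fixed in Proposition \ref{prop:app}. The backward generator paired with $P$ is $P^{-1}$ on $P(2U)$, so there is no cycle error.

Fix a nonzero even kernel $K\in C_c^\infty(B(0,1))$ that is orthogonal to all polynomials of degree at most $\alpha+\beta$. Put $K_h=h^{-d}K(\cdot/h)$. The discriminators are the local band-pass functions
\[
\SD_U=\Bigl\{\sum_{h\in\CH}K_h*\phi_h:\ \phi_h\in L^2(U),\ \sum_h\|\phi_h\|_{L^2}^2\le1\Bigr\}.
\]
With $\nu$ restricted to $P(2U)$, the squared adversarial loss is
\[
\CE_U(P)=d_{\SD_U}(\mu,P^{-1}_\#\nu)^2=\sum_{h\in\CH}\bigl\|K_h*(g^P-g^{G^*})\bigr\|_{L^2(U)}^2.
\]

\paragraph{The estimator}
For a chart $R$ and $z\in\Omega$, define $k^R_{h,z}\in L^2(U)$ by $k^R_{h,z}(x)=K_h(x-R^{-1}(z))$ if $z\in R(2U)$, and by zero otherwise. Then $\int k^R_{h,z}\,u(z)\,dz=K_h*u^R$ on $U$. Up to a constant that does not depend on $P$, the following is therefore an unbiased estimate of $\CE_U(P)$:
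\begin{equation}\label{eq:emp}
\hat\CE_U(P)=\sum_{h\in\CH}\Biggl[\frac1{m(m-1)}\sum_{j\ne j'}\langle k^P_{h,y_j},k^P_{h,y_{j'}}\rangle
-\frac2{nm}\sum_{i,j}\langle k^{\id}_{h,x_i},k^P_{h,y_j}\rangle\Biggr].
\end{equation}
Let $\hat P_U$ minimize $\hat\CE_U$ over $\CG_U$. Set $\tilde G(x)=\hat P_U(x)$, where $U$ is the window whose center is nearest to $x$. Finally, let $\hat G$ be a nearest point to $\tilde G$ in $\CT^*$ for the $L^p$ norm, and let $\hat F=\hat G^{-1}$. All minimizations are of continuous functions over compact sets, and we take measurable minimizers. The estimator does not use $f_0$, $\psi$ or $\xi$.

\section{Error Analysis}\label{sec:err}
Fix a window $U$. Let $P^*=P_U^*$ be the Taylor polynomial of $G^*$ at its center, with all terms of degree less than $\alpha$. Put $Z=\hat\CE_U-\E\hat\CE_U$. Once we know that $P^*\in\CG_U$, minimality gives
\begin{equation}\label{eq:dec}
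\CE_U(\hat P_U)\le\underbrace{\CE_U(P^*)}_{\text{approximation error}}+\underbrace{|Z(\hat P_U)-Z(P^*)|}_{\text{estimation error}}.
\end{equation}
All three terms will be measured by the modulus
\[
\omega(e)=\max_{h\in\CH}h^\beta\min\{1,e/h\}.
\]

\begin{lemma}\label{lem:omega}
The function $\omega$ is nondecreasing, and $\omega(te)\le t\omega(e)$ for $t\ge1$. Moreover:
\begin{enumerate}
\item[(a)] $\sum_{h\in\CH}h^\beta\min\{1,e/h\}\le C\omega(e)$.
\item[(b)] $\omega(\eps)\le1$ and $\ell^d\omega(\eps)^2\min\{N,NMh_1^{2\beta+d}\}\ge c$.
\item[(c)] With $s_0=\min\{1,\beta\}(1-1/\gamma)>0$, we have $\omega(t\eps)\ge ct^{s_0}\omega(\eps)$ for $1\le t\le\sqrt d/\eps$.
\end{enumerate}
\end{lemma}

\subsection{Approximation Error}\label{sec:app}
The Taylor polynomial approximates $G^*$ within $O(\eps)$, but it approximates the Jacobian only within $O(\eps/\ell)$. The vanishing moments of $K$ remove the coarse part of this larger error.

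\begin{prop}\label{prop:app}
There is $A_0=A_0(d,\alpha,B)$ such that, for all $f_0,\xi,S,T$ and all windows, $P^*\in\CG_U$ and
\[
\CE_U(P^*)\le C\ell^d\omega(\eps)^2.
\]
\end{prop}

\subsection{Estimation Error}\label{sec:est}
Nearby generators see nearly the same sampling noise, so we bound increments of $Z$. Let $k_0$ be the dimension of the space of polynomial maps $\mathbb R^d\to\mathbb R^d$ of degree less than $\alpha$. For a random variable, $\|\cdot\|_q$ denotes the $L^q$ norm over the samples.

\begin{prop}\label{prop:est}
For all $f_0,\xi,S,T$, all windows, $q>k_0$ and $e\ge\eps$,
\[
\Bigl\|\sup_{P\in\CG_U,\ \|P-P^*\|\le e}|Z(P)-Z(P^*)|\Bigr\|_q\le C\,(e/\eps)^{k_0/q}\,\ell^d\,\omega(\eps)\,\omega(e).
\]
\end{prop}

\subsection{Separation of Wrong Translators}\label{sec:sep}
The upper bound uses the randomness of $f$ only through the next inequality. It holds for all charts at once, which is why $S$ and $T$ may depend on $f$.

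\begin{prop}\label{prop:sep}
For each $A$ there are $c,C_0>0$ with the following property. For every $f_0$ and all small $\eps$, with probability at least $1-\exp(-\eps^{-c})$ over $\xi$,
\begin{equation}\label{eq:sep}
\bigl\|K_h*(f^R-f^{R'})\bigr\|_{L^2(U)}\ge c\,\ell^{d/2}h^\beta\min\{1,\|R-R'\|/h\}
\end{equation}
for all windows $U$, all $h\in\CH$, and all $A$-charts $R,R'$ with $\|R-R'\|\ge C_0\eps$.
\end{prop}

\subsection{Minimax Rate of the Translation Error}\label{sec:rate}
The lower bound already holds when $f_0$ and one of the two renderings are known.

\begin{theorem}\label{thm:low}
For all $n,m\ge1$, we have $\mathfrak R_1(n,m)\ge c\,\eps_{n,m}$.
\end{theorem}

Together with the three propositions, this gives our main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, let $\beta>0$ be non-integer, and let $\alpha>\beta+1$ and $1\le p<\infty$. For all $n,m\ge1$,
\[
c\,\eps_{n,m}\le\mathfrak R_p(n,m)\le C\,\eps_{n,m},
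\]
with $\eps_{n,m}$ given by \eqref{eq:rate}. The upper bound is attained by the estimator of Section \ref{sec:form}, which satisfies $\hat F=\hat G^{-1}$. For $n=m=N$, the rate is $N^{-\kappa}$ with $\kappa$ as in \eqref{eq:kappa}.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem \ref{thm:low}, since $\|\cdot\|_{L^p}\ge\|\cdot\|_{L^1}$ on $\Omega$.

Choose $A$ so that $S^{-1}$ and all maps $T^{-1}\circ P$ with $P\in\CG_U$ are $A$-charts, for all $S,T\in\CT$. The loss in \eqref{eq:risk} is at most $2\sqrt d$, so the exceptional signs in Proposition \ref{prop:sep} contribute $O(\eps)$. Fix signs for which \eqref{eq:sep} holds, and fix any $S,T$.

For $P\in\CG_U$, put $R=T^{-1}\circ P$ and $R'=T^{-1}\circ G^*=S^{-1}$. Then $g^P-g^{G^*}=f^R-f^{R'}$. Also $\|R-R'\|\ge c\|P-G^*\|$ and $\|P^*-G^*\|\le C\eps$. So, for a large constant $t_0$, \eqref{eq:sep} gives
\[
\CE_U(P)\ge c\,\ell^d\omega(t\eps)^2\qquad\text{whenever }\|P-P^*\|\ge t\eps\text{ and }t\ge t_0.
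\]
Only $t\le\sqrt d/\eps$ can occur. By Lemma \ref{lem:omega}(c) and Proposition \ref{prop:app}, we can enlarge $t_0$ so that $\CE_U(P^*)$ is at most half of this lower bound. On the event $t\eps\le\|\hat P_U-P^*\|<2t\eps$, inequality \eqref{eq:dec} then forces
\[
|Z(\hat P_U)-Z(P^*)|\ge c\,\ell^d\omega(t\eps)^2.
\]
By Proposition \ref{prop:est} and Markov's inequality, this event has probability at most
\[
Ct^{k_0}\bigl(\omega(\eps)/\omega(t\eps)\bigr)^q\le Ct^{k_0-qs_0}.
\]
Take $q$ with $qs_0>k_0+p$ and sum over $t=2^jt_0$. We obtain $\E\|\hat P_U-P_U^*\|^p\le C\eps^p$.

By rescaling and equivalence of norms on polynomials, $|\hat P_U-G^*|\le C\|\hat P_U-P_U^*\|+C\eps$ at all points of $\Omega$ assigned to $U$. Hence $\E\|\tilde G-G^*\|_{L^p}^p\le C\eps^p$. Projection onto $\CT^*$ at most doubles the error. For the backward map,
\[
|\hat F(G^*(x))-F^*(G^*(x))|=|\hat F(G^*(x))-\hat F(\hat G(x))|\le C|G^*(x)-\hat G(x)|,
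\]
and a change of variables gives $\|\hat F-F^*\|_{L^p}\le C\|\hat G-G^*\|_{L^p}$.

Finally, for $n=m$ and $\beta<1$, the inequality $\eps_3\le\eps_2$ follows from $(\alpha-1)(1-\beta)\ge0$. This gives \eqref{eq:kappa}.
\end{proof}

The theorem also bounds the excess risk of \eqref{eq:loss}. Note that $L(F^*,G^*)=0$.

\begin{cor}\label{cor}
Let $\SD_X,\SD_Y$ be all $1$-Lipschitz functions. There are data-dependent ReLU networks $F',G'$ with $O(\eps^{-d/\alpha}\log(2/\eps))$ nonzero weights such that
\[
\sup_{f_0}\E_\xi\sup_{S,T}\E\,L(F',G')\le C(1+\lambda)\,\eps_{n,m}.
\]
They also attain the rate of Theorem \ref{thm:main}.
\end{cor}

\begin{proof}
ReLU networks of this size approximate every member of a bounded subset of $C^\alpha(\Omega)$ uniformly within $\eps$ \cite[Theorem 5]{sh}. Apply this to $\hat F$ and $\hat G$, and clip the outputs to $\Omega$. Since $\hat F$ and $\hat G$ are Lipschitz inverses, both cycle errors are $O(\eps)$ everywhere. The adversarial terms are at most $C\|F'-F^*\|_{L^1}+C\|G'-G^*\|_{L^1}$.
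\end{proof}

\section{Conclusion and Discussion}
We have determined how accurately the true translator can be learned from two unpaired samples. To read the four regimes, let $h_*=M^{-1/(2\beta+d)}$ be the usual bandwidth for estimating a density from the larger sample.
\begin{itemize}
\item If $\eps=\eps_1$, the useful features are no larger than $h_*$. The translator is found by correlating features that lie at or below the noise level of each sample, and the rate depends only on the product $nm$. For $n=m$ and fixed $\alpha,\beta$, this is the regime in all sufficiently high dimensions.
\item If $\eps=\eps_2$, the most useful features have size $h_*$.
\item If $\eps=\eps_3$ or $\eps=\eps_4$, enlarging the larger sample no longer improves the rate.
\end{itemize}

Unpaired data can be very informative. For $d=4$, $\beta=1/2$, $\alpha=3$ and $n=m$, the rate is $N^{-9/25}$. Regression from $N$ pairs with constant noise has the slower rate $N^{-\alpha/(2\alpha+d)}=N^{-3/10}$ \cite{stone}. The minimax Wasserstein rate for a $\beta$-smooth density is also $N^{-(\beta+1)/(2\beta+d)}=N^{-3/10}$ \cite{nwb}. For $\alpha<2$ we always have $\kappa>\alpha/(2d+3)$, so in our model Corollary \ref{cor} improves on the exponent of \cite{ssf}.

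The gap between $\alpha$ and $\beta$ is needed. The Dacorogna--Moser theorem \cite{dm} gives a $C^{\beta+1}$ diffeomorphism of a ball that makes $f$ constant there. Conjugating a small compactly supported twist by it gives a nontrivial map preserving $\pi$. For $\alpha<\beta+1$, a small enough twist gives a map in $\CT$, so no estimator is consistent. The exponent $\beta+1$ is also the regularity of the optimal transport maps used in \cite{ssf}.

A bound on the Wasserstein loss loses information about the translator. The flows in Appendix \ref{app:low} are at distance of order $\eps$ from the identity, and they preserve a density within $O(H^\beta)$ of $f$. Their loss \eqref{eq:loss} for $\mu=\nu=\pi$ is therefore $O(\eps H^\beta)=O(\eps^{\alpha/\gamma})$. So an excess risk of order $N^{-1/d}$ cannot by itself certify a translation error below order $N^{-\gamma/(\alpha d)}$.

Our estimator is not the Wasserstein empirical risk minimizer, and we do not determine the rate of that procedure. Adaptation to unknown $\alpha$ and $\beta$, integer values of $\beta$, and noisy translators are also left open.

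\appendix
\section{Proof}\label{sec:proof}
Throughout, $o(1)$ refers to $\eps\to0$ and is uniform in all other choices. Constants may depend on the chart constant $A$.

\subsection{Proof for the choice of scales}

\paragraph{Proof of Lemma \ref{lem:rate}}
Write $I=\min\{I_1,I_2\}$, with
\[
I_1(h)=\eps^aNh^{2\beta-2},\qquad I_2(h)=\eps^aNMh^{4\beta+d-2}.
\]
The function $I_2$ is increasing, and the two functions cross at $h_*=M^{-1/(2\beta+d)}$. If $\beta>1$, then $I_1$ is also increasing, and the maximum equals $\min\{I_2(\eps^{1/\gamma}),I_1(\eps^{1/\gamma})\}$. These two numbers are positive powers of $\eps/\eps_1$ and $\eps/\eps_4$. If $\beta<1$, then $I_1$ is decreasing. Wherever $h_*$ lies, the maximum equals
\[
\min\{I_2(\eps^{1/\gamma}),\,I_1(h_*),\,I_1(\eps)\}.
\]
These three numbers are positive powers of $\eps/\eps_1$, $\eps/\eps_2$ and $\eps/\eps_3$. In both cases the minimum is $1$ by \eqref{eq:rate}.

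Outside the excepted case, the same computation without the constraint $h\ge\eps$ shows that $I\le1$ on $(0,\eps^{1/\gamma}]$. Both exponents of $h$ are nonzero, so the dyadic sum is bounded by two geometric series.\qed

\paragraph{Proof of Lemma \ref{lem:omega}}
The first two assertions are immediate. The sum in (a) has one term if $\beta>1$. If $\beta<1$, its terms decay geometrically as $h$ moves away from $e$ in either direction.

Since $\eps\le h_1$, we have $\omega(\eps)=\eps h_1^{\beta-1}\le1$. The product in (b) is then $I(h_1)$, which is at least $c$ by Lemma \ref{lem:rate}.

For (c), if $t\eps\le h_1$ then $\omega(t\eps)=t\omega(\eps)$. If $h_1<t\eps\le H$, then $\beta<1$ and $\omega(t\eps)\ge c(t\eps)^\beta\ge ct^\beta\omega(\eps)$. By monotonicity, for all $t\ge1$,
\[
\omega(t\eps)\ge c\min\{t,H/\eps\}^{\min\{1,\beta\}}\omega(\eps).
\]
It remains to note that $H/\eps\ge\eps^{-(1-1/\gamma)}\ge ct^{1-1/\gamma}$ when $t\le\sqrt d/\eps$.\qed

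\subsection{Proof for approximation error analysis}

\begin{lemma}\label{lem:chart}
Let $R,R'$ be $A$-charts and let $h\le H$. Put $e=\|R-R'\|$ and $\theta=\min\{1,e/h\}$.
\begin{enumerate}
\item[(a)] $\|\nabla(R-R')\|\le C(e+\eps)/\ell$.
\item[(b)] There is $C_1\ge1$ such that, if $e\ge C_1\eps$, then $|R-R'|\ge ce$ on a ball of radius $c\ell$ contained in $\frac12U$.
\item[(c)] If $\overline{B(x,t)}\subset2U$, then $R(B(x,t))\supset B(R(x),t/A)$.
\item[(d)] For every $z$, we have $\|k^R_{h,z}-k^{R'}_{h,z}\|_\infty\le C\theta h^{-d}$ and $\|k^R_{h,z}-k^{R'}_{h,z}\|_{L^1}\le C\theta$. Also, $|K_h*(f^R-f^{R'})|\le C\theta$ on $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $R-R'$ differs from its Taylor polynomial by $O(\ell^\alpha)=O(\eps)$, and the gradients differ by $O(\eps/\ell)$. Equivalence of norms on polynomials, after rescaling $U$, gives (a). For $C_1$ large it also gives a point of $\frac14U$ where $|R-R'|\ge ce$. Together with (a), this proves (b).

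For (c), the map $R$ is open, and the image of $\partial B(x,t)$ stays at distance at least $t/A$ from $R(x)$. The claim follows by connectedness.

The uniform bound in (d) is trivial if $e>h$. Let $e\le h$, and suppose by symmetry that $k^R_{h,z}(x)\ne0$. Then $z=R(x')$ with $|x-x'|<h$. Since $h/\ell=o(1)$, part (c) gives $z=R'(x'')$ with $|x''-x'|\le Ae$. Now use $|\nabla K_h|\le Ch^{-d-1}$. For fixed $z$ or fixed $x$, the function $k^R_{h,z}(x)$ is supported in a set of volume $O(h^d)$ in the other variable. This gives the remaining two bounds.
\end{proof}

\begin{lemma}\label{lem:smooth}
In the setting of Lemma \ref{lem:chart}, the following hold on $U$:
\[
|K_h*g^R|\le Ch^\beta,\qquad
|K_h*(g^R-g^{R'})|\le C\bigl(h^\beta\theta+h^{\alpha-1}[R-R']_\alpha\bigr).
\]
\end{lemma}

\begin{proof}
Since $\alpha-1>\beta$, the function $g^R$ is bounded in $C^\beta(2U)$. The first bound follows from the vanishing moments of $K$. It implies the second when $e>h$.

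Let $e\le h$, and put $u=R'-R$ and $R_t=R+tu$ for $t\in[0,1]$. Lemma \ref{lem:chart}(a) gives $\|\nabla u\|=o(1)$. As $\Omega$ is convex, every $R_t$ is a $2A$-chart. We have $\partial_tR_t^{-1}=-[(\nabla R_t)^{-1}u]\circ R_t^{-1}$. Differentiating $\int k^{R_t}_{h,z}(x)g(z)\,dz$ and changing variables gives
\[
\partial_t\,(K_h*g^{R_t})(x)=\int\nabla K_h(x-x')\cdot\bigl[g^{R_t}(\nabla R_t)^{-1}u\bigr](x')\,dx'.
\]
On $B(x,h)$, the bounded matrix function $g^{R_t}(\nabla R_t)^{-1}$ is within $Ch^\beta$ of a polynomial of degree less than $\beta$. The map $u$ is within $Ch^\alpha[u]_\alpha$ of a polynomial of degree less than $\alpha$. Their product is therefore within $C(h^\beta e+h^\alpha[u]_\alpha)$ of a polynomial of degree at most $\alpha+\beta$. The kernel $\nabla K_h$ annihilates this polynomial and has $L^1$ norm at most $C/h$. Integrating in $t$ finishes the proof.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:app}}
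Taylor's theorem gives $\|P^*-G^*\|\le C\eps$ and $\|\nabla(P^*-G^*)\|=o(1)$. Because $3U\subset\Omega$, the argument for Lemma \ref{lem:chart}(c) shows that $G^*(2U)$ has distance at least $c\ell$ from $\partial\Omega$. Since $\eps=o(\ell)$, the polynomial $P^*$ is an $A_0$-chart for a suitable $A_0$.

For $h\in\CH$ we have $h\ge\eps$, and
\begin{equation}\label{eq:jac}
h^{\alpha-1}=h^{\beta-1}h^\gamma\le Ch^{\beta-1}\eps.
\end{equation}
Lemma \ref{lem:smooth} thus gives $|K_h*(g^{P^*}-g^{G^*})|\le Ch^\beta\min\{1,\eps/h\}$ on $U$. Square, integrate, and apply Lemma \ref{lem:omega}(a).\qed

\subsection{Proof for estimation error analysis}
We use the following consequence of \cite[Theorem 3.3]{glz}. Let $(V_i)_{i\le n'}$ and $(V_j')_{j\le M}$ be independent i.i.d.\ samples with $n'\le M$. Let $\Psi$ be a bounded kernel with mean zero in each argument when the other is fixed. Let $\Psi_*$ be the supremum of the $L^2$ norms of its sections in either argument. Then, for $q\ge2$,
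\begin{equation}\label{eq:glz}
\Bigl\|\sum_{i,j}\Psi(V_i,V_j')\Bigr\|_q\le C_q\Bigl(\|\Psi\|_\infty+\sqrt M\,\Psi_*+\sqrt{n'M}\,\|\Psi\|_{L^2}\Bigr).
\end{equation}
By decoupling \cite[Theorem 3.1.1]{dg}, the same bound with $n'=M$ holds for the off-diagonal sum over a single sample.

\paragraph{Proof of Proposition \ref{prop:est}}
Recall that $n=N$ and $m=M$. Write $Z=\sum_{h\in\CH}Z_h$ according to \eqref{eq:emp}. Fix $h$ and $P,P'\in\CG_U$, and put $\theta=\min\{1,\|P-P'\|/h\}$. The increment $Z_h(P)-Z_h(P')$ consists of two centered U-statistics, with kernels
\[
\langle k^P_{h,y},k^P_{h,y'}\rangle-\langle k^{P'}_{h,y},k^{P'}_{h,y'}\rangle
\qquad\text{and}\qquad
\langle k^{\id}_{h,x},\,k^P_{h,y}-k^{P'}_{h,y}\rangle.
\]
By Lemma \ref{lem:chart}(d), each kernel is bounded by $C\theta h^{-d}$. Each vanishes unless both arguments lie in fixed sets of probability $O(\ell^d)$. With one argument fixed, it vanishes unless the other lies in a set of probability $O(h^d)$. Lemma \ref{lem:omega}(b) gives
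\begin{equation}\label{eq:count}
N\ell^d\ge c,\qquad NM\ell^dh^d\ge c.
\end{equation}
We bound the two parts of the Hoeffding decomposition separately.

\emph{Linear parts.} Integrating out one argument gives one of
\begin{gather*}
\langle k^P_{h,y},K_h*g^P\rangle-\langle k^{P'}_{h,y},K_h*g^{P'}\rangle,\\
\langle k^{\id}_{h,x},K_h*(g^P-g^{P'})\rangle,\qquad
\langle K_h*g^{G^*},k^P_{h,y}-k^{P'}_{h,y}\rangle.
\end{gather*}
Since $[P-P']_\alpha=0$, Lemmas \ref{lem:chart}(d) and \ref{lem:smooth} bound each by $C\theta h^\beta$. Each is supported on a set of probability $O(\ell^d)$. By Bernstein's inequality and \eqref{eq:count}, their centered sample averages have $L^q$ norm at most $C\theta h^\beta(\ell^d/N)^{1/2}$.

\emph{Degenerate parts.} Centering a kernel in both arguments increases each norm in \eqref{eq:glz} by a factor of at most $4$. With $n'\in\{N,M\}$, the normalized degenerate parts have $L^q$ norm at most
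\[
\frac{C\theta h^{-d}}{n'M}\Bigl(1+\sqrt{Mh^d}+\sqrt{n'M\ell^dh^d}\Bigr)
\le C\theta h^\beta\Bigl(\frac{\ell^d}{NMh^{2\beta+d}}\Bigr)^{1/2},
\]
where we used \eqref{eq:count}.

Since $h\ge h_1$, the two estimates and Lemma \ref{lem:omega}(b) give
\begin{equation}\label{eq:inc}
\|Z_h(P)-Z_h(P')\|_q\le C\ell^d\omega(\eps)\,h^\beta\min\{1,\|P-P'\|/h\}.
\end{equation}

\emph{Chaining.} Put $r=\min\{e,h\}\ge\eps$. Cover $\{P\in\CG_U:\|P-P^*\|\le e\}$ by at most $(Ce/\eps)^{k_0}$ balls of radius $r$ centered in this set. Within each ball, the set has nets of mesh $2^{-j}r$ with at most $C2^{jk_0}$ points. The paths of $Z_h$ are continuous. By \eqref{eq:inc}, its oscillation on one ball has $L^q$ norm at most
\[
C\ell^d\omega(\eps)h^{\beta-1}r\sum_{j\ge0}2^{jk_0/q-j}\le C\ell^d\omega(\eps)\,h^\beta\min\{1,e/h\}.
\]
The increment from $P^*$ to the center obeys the same bound. Taking the maximum over the balls costs a factor $C(e/\eps)^{k_0/q}$. Sum over $h$ and use Lemma \ref{lem:omega}(a).\qed

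\subsection{Proof for the separation of wrong translators}
We use the following small-ball inequality \cite[Corollary 2.4]{rv}. If $\mathsf A$ is a nonzero linear map from $\mathbb R^k$ to a Hilbert space and $\xi$ is a vector of independent signs, then for every vector $b$,
\begin{equation}\label{eq:rv}
\mathbb P\bigl(|\mathsf A\xi+b|<\tfrac12\|\mathsf A\|_{\rm HS}\bigr)\le2\exp\bigl(-c\|\mathsf A\|_{\rm HS}^2/\|\mathsf A\|_{\rm op}^2\bigr).
\end{equation}

\paragraph{Proof of Proposition \ref{prop:sep}}
Fix $U$, $h\in\CH$, and $A$-charts with $e=\|R-R'\|\ge C_1\eps$. Put $\theta=\min\{1,e/h\}$. Condition on the signs of all cubes whose side is not $h$. Then $K_h*(f^R-f^{R'})=\mathsf A\xi+b$, where the columns of $\mathsf A$ are
\[
u_Q=K_h*(\psi_Q^R-\psi_Q^{R'})\in L^2(U),\qquad Q\text{ of side }h.
\]

\emph{Step 1: the operator norm.} Lemma \ref{lem:chart}(a) gives $\|\nabla(R-R')\|\le Ce/\ell$. Hence $|\psi_Q^R-\psi_Q^{R'}|\le Ch^\beta\theta$, and $u_Q$ obeys the same bound. Each $u_Q$ is supported on a set of volume $O(h^d)$. Also, $u_Q(x)\ne0$ only if $Q$ is within $Ch$ of $R(x)$ or $R'(x)$, so the supports have bounded overlap. Therefore
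\[
\|\mathsf A\|_{\rm op}^2\le Ch^{d+2\beta}\theta^2.
\]

\emph{Step 2: the Hilbert--Schmidt norm.} Let $U_0$ be the ball from Lemma \ref{lem:chart}(b). By part (c) of that lemma, $R(U_0)$ contains at least $c(\ell/h)^d$ cubes of side $h$. We claim that each of them satisfies
\begin{equation}\label{eq:col}
\|u_Q\|_{L^2(U)}^2\ge ch^{d+2\beta}\theta^2.
\end{equation}
Write $z_Q=R(x)$ with $x\in U_0$. Put $J=\nabla R(x)$ and $t=(R'(x)-R(x))/h$. Then $ce/h\le|t|\le e/h$, and $J$ lies in a fixed compact set of invertible matrices. The function $K_h*\psi_Q^R$ is supported in $B(x,Ch)\subset U$. The Fourier transforms of $K$ and $\psi$ are analytic and not identically zero, so they are nonzero almost everywhere.

Suppose first that $e\ge C_2h$, for a large constant $C_2$. Then $K_h*\psi_Q^{R'}$ vanishes on the support of $K_h*\psi_Q^R$. Moreover,
\[
h^{-\beta}\psi_Q^R(x+hy)=|\det J|\,\psi(Jy)+o(1),
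\]
with all terms supported in a fixed ball of the variable $y$. By Plancherel's theorem and compactness, $\|K*\psi(J\,\cdot)\|_{L^2}\ge c$. This proves \eqref{eq:col} in this case.

Now suppose that $e<C_2h$. Both rescaled bumps are supported in a fixed ball. On that ball,
\[
\frac{(R'-R)(x+hy)}h=t+O(e/\ell),\qquad \nabla(R'-R)(x+hy)=O(e/\ell),
\]
and $e/\ell=o(1)|t|$. Also, $(R(x+hy)-z_Q)/h=Jy+o(1)$ in $C^1$. Since $\psi$ is smooth,
\[
h^{-\beta}(\psi_Q^{R'}-\psi_Q^R)(x+hy)=|\det J|\bigl(\psi(Jy+t)-\psi(Jy)\bigr)+o(1)|t|.
\]
After convolution with $K$, the squared $L^2$ norm of the main term is
\[
|\det J|\int|\hat K(J^\top\zeta)|^2\,|\hat\psi(\zeta)|^2\,|\exp(2\pi i\,t\cdot\zeta)-1|^2\,d\zeta.
\]
Divided by $|t|^2$, this extends to a positive continuous function of $J$, of $|t|\in[0,C_2]$ and of the direction of $t$. By compactness it is at least $c|t|^2$. This completes the proof of \eqref{eq:col}.

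Thus $\|\mathsf A\|_{\rm HS}^2\ge c\ell^dh^{2\beta}\theta^2$. By \eqref{eq:rv}, inequality \eqref{eq:sep} holds for this fixed pair, except with probability $2\exp(-c_1(\ell/h)^d)$ for some $c_1>0$.

\emph{Step 3: all pairs.} For a constant $\Gamma\ge1$, the $A$-charts have a $\Gamma h^\alpha$-net in the uniform norm, consisting of $A$-charts, with log-cardinality at most
\[
C\Gamma^{-d/\alpha}(\ell/h)^d+C\log(1/h).
\]
Indeed, the Taylor polynomials at the center account for the second term. The remainders, rescaled to the unit ball and divided by $\ell^\alpha$, form a bounded subset of $C^\alpha$. Such a set has entropy $O(\delta^{-d/\alpha})$ at precision $\delta$ \cite{kt}, which gives the first term.

Choose $\Gamma$ with $2C\Gamma^{-d/\alpha}\le c_1/4$. The ratio $\ell/h$ is at least a positive power of $1/\eps$, while $\log(1/h)\le\log(1/\eps)$. There are only polynomially many windows and scales. A union bound therefore gives \eqref{eq:sep} for all net pairs at distance at least $C_1\eps$, with probability at least $1-\exp(-\eps^{-c})$.

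Take any pair with $e\ge C_0\eps$, where $C_0\ge2C_1$, and replace both charts by net points. Since $h^\alpha=o(\eps)$, the new distance is at least $e/2$. By Lemma \ref{lem:chart}(d), the left side of \eqref{eq:sep} changes by at most $C\Gamma\ell^{d/2}h^{\alpha-1}$. Now $h^{\alpha-1}=o(h^\beta)$, and \eqref{eq:jac} gives $h^{\alpha-1}\le Ch^{\beta-1}e/C_0$. For $C_0$ large, the change is at most half of the lower bound for the net pair.\qed

\subsection{Proof for the lower bound}\label{app:low}
The key step is that hiding the sign of a weak feature reduces the information it carries about a displacement.

\begin{lemma}\label{lem:cell}
On a finite measure space, let $\Lambda>0$, $\varphi$ and $u$ be bounded functions with $\int\varphi=\int u=0$. Assume that $\Lambda_\pm=\Lambda\pm\varphi\ge c_0\Lambda$ for some $c_0>0$. Put $\rho=\int\varphi^2/\Lambda$ and $b=\int u^2/\Lambda$. Let $\xi$ be a uniform sign, let $\Pi$ be a Poisson process with intensity $\Lambda_\xi$, and put $s_\xi=\xi\sum_{z\in\Pi}u(z)/\Lambda_\xi(z)$. Then $\E s_\xi=0$ and
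\[
\E\bigl(\E[s_\xi\mid\Pi]\bigr)^2\le C(c_0)\,b\min\{1,\rho\}.
\]
\end{lemma}

\begin{proof}
Given $\xi$, the variable $s_\xi$ has mean zero and variance $\int u^2/\Lambda_\xi\le Cb$. Jensen's inequality settles the case $\rho\ge1$, so assume $\rho<1$.

For a configuration $z_1,\dots,z_k$, put $L_\pm=\prod_l\Lambda_\pm(z_l)$. Both intensities have total mass $\int\Lambda$, so
\[
\E\bigl(\E[s_\xi\mid\Pi]\bigr)^2=\exp\Bigl(-\!\int\!\Lambda\Bigr)\sum_{k\ge0}\frac1{k!}\int\frac{(L_+s_++L_-s_-)^2}{2(L_++L_-)}\,dz_1\cdots dz_k.
\]
Let $r=\sqrt{\Lambda_+\Lambda_-}$ and $(v,w)=\int vw/r$. We have $L_++L_-\ge2\prod_lr(z_l)$. Insert this bound, expand the square, and sum the exponential series. The result is at most
\begin{equation}\label{eq:four}
\frac14\sum_{i,j\in\{\pm1\}}ij\,\exp\Bigl((\Lambda_i,\Lambda_j)-\int\!\Lambda\Bigr)\Bigl[(u,u)+(u,\Lambda_i)(u,\Lambda_j)\Bigr].
\end{equation}
Taylor expansion in $\varphi/\Lambda$ gives
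\[
\Lambda_i\Lambda_j/r=\Lambda+(i+j)\varphi+O(\varphi^2/\Lambda),\qquad \Lambda_i/r=1+O(|\varphi|/\Lambda).
\]
Because $\int\varphi=0$, each exponential in \eqref{eq:four} is $1+O(\rho)$. Because $\int u=0$, the Cauchy--Schwarz inequality gives $(u,\Lambda_i)=O(\sqrt{b\rho})$. Finally, $(u,u)=O(b)$ and $\sum_{i,j}ij=0$. So the leading terms cancel, and \eqref{eq:four} is $O(b\rho)$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:low}}
Here $\eps\le1$ need not be small. The risk is symmetric in the two domains, so assume now that $m=N$ and $n=M$. Take $f_0=1$ and $S=\id$. Condition on the signs of all cubes of side at least $H$, and put
\[
\bar f=1+\sum_{Q:\ \mathrm{side}\ge H}\xi_Q\psi_Q.
\]
Call the remaining cubes and signs \emph{fine}. The function $\bar f$ is smooth and bounded above and below. It satisfies $\|\bar f\|_{C^\alpha}\le CH^{-\gamma}\le C/\eps$ and $|\nabla\bar f|\le C/H$.

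\emph{Step 1: translators that preserve the coarse density.}
Since $d\ge2$, there is a smooth divergence-free field $w$, compactly supported in $(0,1)^d$, that equals $(1,0,\dots,0)$ on $[\frac14,\frac34]^d$. For example, take $w=(\partial_2\chi,-\partial_1\chi,0,\dots,0)$, where $\chi$ is a cutoff of the second coordinate.

Choose $\lfloor1/\ell\rfloor^d$ disjoint blocks $V_i=z_i+\ell(0,1)^d$ in $\Omega$. For a small constant $\eta>0$, define
\[
v_i(x)=\frac{\eta\eps\,w((x-z_i)/\ell)}{\bar f(x)}.
\]
For each binary vector $\sigma$, let $G_\sigma$ be the time-one flow of $v_\sigma=\sum_i\sigma_iv_i$. Since $\dv(\bar fv_\sigma)=0$, this flow preserves the density $\bar f$.

We use the standard H\"older estimates \cite[Appendix A]{horm}
\[
\|uv\|_{C^\alpha}\le C\bigl(\|u\|_{C^\alpha}\|v\|_\infty+\|u\|_\infty\|v\|_{C^\alpha}\bigr),\qquad
\|1/\bar f\|_{C^\alpha}\le C\|\bar f\|_{C^\alpha}.
\]
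They give $\|v_\sigma\|_{C^\alpha}\le C\eta\eps(\ell^{-\alpha}+1/\eps)\le C\eta$. Let $\Phi_t$ be the flow of $v_\sigma$. As long as $\|\Phi_t-\id\|_{C^\alpha}\le1$, we have $\|\partial_t\Phi_t\|_{C^\alpha}=\|v_\sigma\circ\Phi_t\|_{C^\alpha}\le C\eta$. For small $\eta$, it follows that $\|\Phi_{\pm1}-\id\|_{C^\alpha}\le C\eta$ and $G_\sigma\in\CT$. We take $T=G^*=G_\sigma$.

Points move by at most $C\eta\eps\le\ell/12$. If $\sigma_i=1$, a point in the middle third of $V_i$ stays in its middle half, and so advances by at least $c\eta\eps$. Thus, if $\sigma$ and $\sigma'$ differ only in coordinate $i$,
\begin{equation}\label{eq:gap}
\|G_\sigma-G_{\sigma'}\|_{L^1(V_i)}\ge c\eta\eps\ell^d.
\end{equation}

Let $\mathbb Q_\sigma$ be the joint law of the two samples, averaged over the fine signs. We will show that $\TV(\mathbb Q_\sigma,\mathbb Q_{\sigma'})\le\frac12$ for such neighbors. The maps $G_\sigma$ do not depend on the fine signs, and the flows on different blocks commute. Undoing the common flows on the second sample reduces the claim to $\sigma=0$. From now on, $\Phi_t$ is the flow of the single field $v=v_i$.

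\emph{Step 2: the case $\beta<1$ and $\eps=\eps_3$.}
Fix all signs. The law $(\Phi_1)_\#\pi$ has density $\bar f\cdot(f/\bar f)\circ\Phi_{-1}$. This equals $f$ outside $V_i$. Inside, it differs from $f$ by at most $C(\eta\eps)^\beta$, because $f/\bar f$ is bounded in $C^\beta$. The Kullback--Leibler divergence between the two laws of the data is therefore at most
\[
CN\ell^d(\eta\eps)^{2\beta}=C\eta^{2\beta}.
\]
Pinsker's inequality and convexity of total variation prove the claim for small $\eta$.

\emph{Step 3: reduction to a score in the other cases.}
We truncate \eqref{eq:f} at a finite level. The bounds below do not depend on that level, and the series converges uniformly, so the truncation can be removed at the end.

Next, replace the sample sizes by independent Poisson variables with means $n$ and $m$. They are independent of the signs and of the hypothesis, and with probability at least $c$ they are at least $n$ and $m$. Total variation is nondecreasing in the sample sizes. So the original distance is at most $C$ times the distance in the Poisson experiment.

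Let $\mathbb P_t$ be the law of the Poisson data when $T=\Phi_t$, averaged over the fine signs. By the group property of the flow, $\TV(\mathbb P_0,\mathbb P_1)\le k\,\TV(\mathbb P_0,\mathbb P_{1/k})$ for every $k$. At $t=0$, the derivative of the density of $(\Phi_t)_\#\pi$ is
\[
-\dv(fv)=\sum_{Q\ \mathrm{fine}}\xi_Q\dot\psi_Q,\qquad \dot\psi_Q=-\dv(\psi_Qv).
\]
The mixture is finite, and its intensities are smooth, positive and of constant total mass. Letting $k\to\infty$, dominated convergence gives
\begin{equation}\label{eq:score}
\TV(\mathbb P_0,\mathbb P_1)\le\frac12\sum_{h<H}\bigl\|\E[s_h\mid\text{data}]\bigr\|_{L^2(\mathbb P_0)},
\qquad
s_h=\sum_{Q:\ \mathrm{side}=h}\xi_Q\sum_j\frac{\dot\psi_Q(y_j)}{f(y_j)}.
\end{equation}

\emph{Step 4: one level of the score.}
Fix a dyadic $h<H$, so that $h\le\eps^{1/\gamma}\le\ell$. By Jensen's inequality, revealing the signs at all other levels can only increase the corresponding norm in \eqref{eq:score}. Given those signs, the pairs consisting of $\xi_Q$ and the data in $Q$ are independent across cubes $Q$ of side $h$.

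Apply Lemma \ref{lem:cell} on two copies of $Q$, one for each sample. With $f_Q=f-\xi_Q\psi_Q$, take
\[
\Lambda=(Mf_Q,\,Nf_Q),\qquad \varphi=(M\psi_Q,\,N\psi_Q),\qquad u=(0,\,N\dot\psi_Q).
\]
Both $\psi_Q$ and $\dot\psi_Q$ have integral zero on $Q$. Since $|v|\le C\eta\eps$ and $|\dv v|=|v\cdot\nabla\bar f|/\bar f\le C\eta\eps/H$, we have $|\dot\psi_Q|\le C\eta\eps h^{\beta-1}$. Hence
\[
\rho\le CMh^{d+2\beta},\qquad b\le C\eta^2\eps^2Nh^{d+2\beta-2}.
\]
Only $O((\ell/h)^d)$ cubes meet $V_i$, and their contributions are independent and centered. Therefore
\[
\bigl\|\E[s_h\mid\text{data}]\bigr\|_{L^2(\mathbb P_0)}^2
\le C\eta^2\ell^d\eps^2Nh^{2\beta-2}\min\{1,Mh^{d+2\beta}\}=C\eta^2I(h).
\]
By \eqref{eq:score} and Lemma \ref{lem:rate}, $\TV(\mathbb P_0,\mathbb P_1)\le C\eta$. This proves the claim for small $\eta$.

\emph{Step 5: Assouad's argument.}
Let $\hat G$ be any estimator, and let $\sigma,\sigma'$ differ only in coordinate $i$. By \eqref{eq:gap} and the total variation bound,
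\[
\E_{\mathbb Q_\sigma}\|\hat G-G_\sigma\|_{L^1(V_i)}+\E_{\mathbb Q_{\sigma'}}\|\hat G-G_{\sigma'}\|_{L^1(V_i)}\ge c\eta\eps\ell^d.
\]
Average over $\sigma$ and sum over the blocks, of which there are at least $(2\ell)^{-d}$. The risk averaged over $\sigma$ and the fine signs is at least $c\eta\eps$, for every value of the coarse signs. For each $\xi$, the supremum over $S,T$ in \eqref{eq:risk} dominates the average over $\sigma$. Hence $\mathfrak R_1(n,m)\ge c\,\eps_{n,m}$.\qed

\end{document}
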